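# LAWS Revisited: A Short Proof of Asymptotic FDR Control for Normal Null Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The LAWS procedure of Cai, Sun and Xia weights $m$ spatial $p$-values by kernel estimates of the local sparsity. This article gives a short proof of their main theorem, that LAWS controls the false discovery rate (FDR) and the false discovery proportion asymptotically. Read literally, the printed statement is false. We therefore specify a joint law for the statistics, take the variance conditions in the weighted form that the original proof uses, and fix a few conventions.

For jointly normal statistics in dimension $d$, we prove the theorem for every bandwidth $h\to0$ with $mh^d\to\infty$, without the original correlation and signal strength conditions. The remaining conditions force LAWS to reject a positive fraction of the hypotheses, so extreme $p$-values need no analysis.

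When the null statistics are pairwise normal and the others only have bounded variances, we keep those two conditions. We then prove the oracle theorem, and the data-driven theorem for $mh^{2d}\to\infty$. For $d=1$ this bandwidth restriction is necessary up to a logarithmic factor.

**Keywords:** dependent tests; exponential tilting; false discovery proportion; kernel smoothing; weighted $p$-value

## 1 Introduction

### 1.1 Adaptive weighting in spatial multiple testing

Signals in images and other spatial data tend to occur close together, and a testing procedure can gain power by relaxing its threshold where they are common. Cai, Sun and Xia (2022), henceforth CSX, built the locally adaptive weighting and screening (LAWS) procedure on this principle. It estimates the frequency of signals near each site, divides each $p$-value by the estimated odds, and applies a step-up rule in the manner of Benjamini and Hochberg (1995; BH). The main theorem of CSX (their Theorem 3) asserts asymptotic control of the FDR and of the false discovery proportion (FDP) under dependence. Their Theorem 2 is the oracle version, in which the frequencies are known.

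### 1.2 Challenges of small thresholds and estimated weights

The proof in CSX allows for as few as about $(\log m)^{1/2}$ rejections, so it must count null $p$-values far out in the tail. It compares LAWS with an auxiliary weighted BH procedure and treats the independent case through a theorem of Genovese et al. (2006). For a uniform law of large numbers under dependence, it refers to the proof of Theorem 1 in Xia et al. (2020).

The estimated weights are then substituted for the true ones on the strength of mean square consistency. This step needs more justification. Consistency leaves room for $o(m)$ sites with inaccurate weights, and these may be the very sites that carry the extreme null $p$-values.

### 1.3 The main idea of the proof

Inaccurate weights are harmless if they are much less numerous than the rejections. For normal statistics this holds automatically, for two reasons.

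First, CSX assume that the number of $p$-values above one fixed level concentrates. Tilting the normal law shows that the counts at all other fixed levels concentrate too.

Second, they assume that the local signal frequency is bounded below. A positive fraction of the means then stay away from zero. Since the normal likelihood ratio is unbounded, LAWS makes order $m$ rejections.

Hence $o(m)$ inaccurate weights can be ignored, and Chebyshev's inequality at finitely many thresholds completes the proof.

### 1.4 Relation to earlier work and our contributions

The closest work is CSX itself, and we know of no other proof of its two theorems. Ma et al. (2022) and Wang et al. (2023) study related weighting procedures. Under unrestricted normal dependence BH can exceed its level (Dobriban, 2026). The recent bounds of Wei (2026) and Shang and Guo (2026) exceed the nominal level and do not cover estimated weights.

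Several of our ingredients are known.

- Combining a law of large numbers with a threshold that stays away from zero is the method of Storey et al. (2004). The role of an unbounded likelihood ratio is explained by Chi (2007).
- Azriel and Schwartzman (2015) characterize convergence of the empirical distribution of correlated standard normals. Our Lemma 2 is a relative of their result that allows arbitrary means and assumes concentration at only one level.
- For small thresholds we separate weakly and strongly correlated pairs, as in Berman (1964), Liu (2013) and Xia et al. (2020). The geometric grid of thresholds is standard; see, for example, Shang and Guo (2026).
- The bandwidth condition $mh^2\to\infty$ for uniform consistency goes back to Parzen (1962). Alternatives that react to the null $p$-values, as in our main counterexample, appear in Su (2018).

Our contribution is to show that in the normal model the main theorem needs no small-threshold analysis. For non-normal alternatives, we reduce that analysis to one elementary inequality and identify a range of bandwidths where the theorem fails. No result of CSX or of Xia et al. (2020) is used. Beyond textbook facts, we quote only the classical correlation inequality of Gebelein (1941).

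### 1.5 Organization

Section 2 sets out the model. Section 3 states the results and compares their conditions with the printed ones. Section 4 lists what remains open. Appendix A contains the proofs. Appendix B contains counterexamples, on which the proofs do not depend.

## 2 Model and Problem Formulation

Let $D\subset\mathbb R^d$ be a bounded domain with Lipschitz boundary, such as a box. The sites $s_1,\dots,s_m$ are the points of $D$ on a regular lattice whose mesh tends to zero. Site $i$ has a random state $\theta_i\in\{0,1\}$, with $\theta_i=0$ under the null. It also has a statistic $X_i$ and a $p$-value
$$p_i=G(|X_i|),\qquad G(x)=2\{1-\Phi(x)\}.$$
A subscript $*$ denotes conditioning on $\theta=(\theta_1,\dots,\theta_m)$. Put $\mu_i=E_*X_i$ and $r_{ij}=\mathrm{Corr}_*(X_i,X_j)$. Both may depend on $\theta$ and $m$. We consider two models, the first a special case of the second.

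**(G)** Given $\theta$, the vector $(X_i)$ is normal with unit variances, and $\mu_i=0$ whenever $\theta_i=0$.

**(N)** Given $\theta$, the null statistics are standard normal and every pair of them is bivariate normal. The non-null statistics have uniformly bounded variances and are otherwise arbitrary.

The FDP is the fraction of rejected hypotheses that are null, with $0/0=0$, and $\mathrm{FDR}=E(\mathrm{FDP})$. For a fixed level $\alpha\in(0,1)$, the goal is
$$\limsup_{m\to\infty}\mathrm{FDR}\le\alpha,\qquad \lim_{m\to\infty}P(\mathrm{FDP}\le\alpha+\epsilon)=1\quad\text{for every }\epsilon>0.\tag{2.1}$$
The second assertion implies the first because $\mathrm{FDP}\le1$. Throughout, $c$ and $C$ denote positive constants that do not depend on $m$.

## 3 Error Control by LAWS

### 3.1 Estimating the sparsity

Fix $\tau\in(0,1)$ and define
$$Y_i=\frac{I(p_i>\tau)}{1-\tau},\qquad \pi_i=1-EY_i,\qquad w_i=\frac{\pi_i}{1-\pi_i},$$
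$$A=\sum_i\pi_i,\qquad W=\sum_i w_i(1-\theta_i).$$
Thus $\pi_i$ is the quantity $\pi^\tau(s_i)$ of CSX, and $W$ is the total weight of the nulls.

Let $K\ge0$ be a symmetric kernel that is continuous almost everywhere and bounded away from zero near the origin. Suppose it is dominated by a bounded, integrable, nonincreasing function of $\|u\|$. The Gaussian, Epanechnikov and uniform kernels qualify. Put
$$v_{ij}=\frac{K\{(s_j-s_i)/h\}}{\sum_l K\{(s_l-s_i)/h\}},\qquad\text{where } h\to0\ \text{ and }\ n:=mh^d\to\infty.\tag{3.1}$$
The estimate $\hat\pi_i$ is $1-\sum_jv_{ij}Y_j$, truncated to $[\nu,1-\nu]$ for a small constant $\nu>0$. We number the conditions as CSX do.

**(A1)** $\pi_i=\pi^\tau(s_i)$ for a function $\pi^\tau$ that is uniformly continuous on $D$, uniformly in $m$.

**(A2)** $\mathrm{Var}(\sum_ja_jY_j)\le C\sum_ja_j^2$ for $a_j\equiv1$, and for $a_j=v_{ij}$ with any $i$.

**(A4a)** $\xi\le\pi_i\le1-\xi$ for all $i$, where $\xi\ge\nu$ is a constant.

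Let $B_\epsilon=\#\{i:|\hat\pi_i-\pi_i|>\epsilon\}$.

**Proposition 1.** *Assume (N), (3.1), (A1), (A2) and (A4a). For every $\epsilon>0$:*

*(a) $B_\epsilon=o_P(m)$;*

*(b) $P(B_\epsilon=0)\to1$ if $mh^{2d}\to\infty$;*

*(c) $W\le A+o_P(m)$.*

### 3.2 The procedure

Put $\hat w_i=\hat\pi_i/(1-\hat\pi_i)$ and $\hat A=\sum_i\hat\pi_i$.

**Algorithm 1 (LAWS).**

1. Sort the ratios $p_i/\hat w_i$ as $q_{(1)}\le\dots\le q_{(m)}$.
2. Let $k$ be the largest $j$ with $q_{(j)}\le\alpha j/\hat A$, or $k=0$ if there is none.
3. With $\hat t=\alpha k/\hat A$, reject the $k$ hypotheses for which $p_i\le\hat w_i\hat t$.

The *oracle* rule is the same algorithm with $\hat\pi_i=\pi_i$. It involves no truncation, and for it we take $\nu=\xi$. Both rules have $\hat w_i\ge\nu$ and $\hat A\le m$. Consequently,
$$\text{if $N$ of the $p$-values are at most }\alpha\nu N/m,\text{ then }k\ge N.\tag{3.2}$$

### 3.3 Theoretical properties

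The following conditions are needed for the oracle rule and for non-normal alternatives.

**(A3)** There are constants $r\in(0,1)$, $\gamma>0$ and $0<\kappa<(1-r)/(1+r)$ such that distinct null sites have $|r_{ij}|\le r$, and each null site $i$ has at most $m^\kappa$ null partners $j$ with $|r_{ij}|\ge(\log m)^{-2-\gamma}$.

**(A4b)** $\mathrm{Var}(W)=o(m^2)$.

**(A5)** For some $\rho>0$ and some nonrandom $b_m\to\infty$, with probability tending to one at least $b_m$ sites have $|\mu_i|\ge(\log m)^{(1+\rho)/2}$.

**Theorem 1 (oracle rule; Theorem 2 of CSX).** *Assume (N), (A3), (A4a) and (A5). Then the oracle rule has $\limsup\mathrm{FDR}\le\alpha$. If (A4b) also holds, it satisfies (2.1).*

**Theorem 2 (data-driven rule; Theorem 3 of CSX).** *Assume (3.1), (A1), (A2) and (A4a). Then LAWS satisfies (2.1) in each of the following cases:*

*(a) model (G) holds;*

*(b) model (N), (A3) and (A5) hold, and $mh^{2d}\to\infty$.*

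The bandwidth condition in (b) cannot be dropped.

**Proposition 2.** *Let $d=1$, $\alpha=0.05$, $\tau=1/2$ and $\nu\le1/4$. There is a sequence of models satisfying (N) and (A1)–(A5), with independent null statistics, such that LAWS has $P(\mathrm{FDP}\ge0.069)\to1$ whenever $mh\to\infty$ and $mh^2\log m\to0$.*

**Remark 1.** Conditions (A1) and (A5) are weaker than those of CSX, who require a bounded Hessian and $b_m$ of order at least $(\log m)^{1/2}$. Theorem 2(a) uses neither (A3), nor (A5), nor the variance part of their (A4).

**Remark 2.** The printed theorems cannot be proved word for word. Our statements add to them in the following ways.

1. *Joint law.* CSX impose conditions on means and correlations of $z$-values but name no joint law. Those conditions alone do not suffice, by Proposition 2 and Section B.2. CSX define their $z$-values as $|X_i|$; we read (A3) and (A5) as conditions on the signed statistics given $\theta$. This reading has no bearing on Theorem 2(a).
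2. *Weighted sums.* CSX print (A2) and (A4) for unweighted sums. Their proofs apply them to the kernel-weighted sums and to $W$, which is what we assume. The unweighted versions do not suffice (Section B.3).
3. *Smoothing.* Their condition $h\gg m^{-1}$ is $n\to\infty$ when $d=1$, and $n$ is the order of the number of sites in a window in any dimension. Their proof also takes $h\to0$, replaces kernel sums by integrals, and ignores the truncation. Our assumptions on $D$ and $K$, and the requirement $\nu\le\xi$, make these steps legitimate.
4. *No cap.* CSX cap the weighted $p$-values at one. The cap has no effect when $\hat A>\alpha m$, and otherwise it makes Step 2 reject every hypothesis. We omit it, as Ma et al. (2022) do.

## 4 Discussion

The proof shows that the lower bound in (A4a) is a dense signal assumption. The theory says nothing about signal frequencies that tend to zero, or about data-dependent choices of $\tau$ and $h$. Under (N) with $d=1$, Theorem 2(b) and Proposition 2 leave open the range $1/\log m\lesssim mh^2\lesssim1$. We have not treated the variants of Theorems 1 and 2(b) in which (A3) constrains only the correlations of the $|X_i|$.

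## A Proofs of the Main Results

Both theorems rest on one reduction, proved in Section A.4. Let
$$V(t)=\sum_{i:\theta_i=0}I(p_i\le w_it).$$

**Lemma 1.** *Assume (N) and (A4a), and consider either rule. Let $k_m\in(0,m]$ be nonrandom. Suppose that for every $\epsilon\in(0,1)$, with $t_\ell=(1+\epsilon)^\ell\alpha k_m/m$ for $\ell=0,1,\dots$,*
$$\text{(i) }P(k\ge k_m)\to1,\qquad \text{(ii) }\sum_{\ell:\,t_\ell\le1/\xi}\frac{\mathrm{Var}_*V(t_\ell)}{(mt_\ell)^2}=o_P(1),\qquad\text{(iii) }B_\epsilon=o_P(k_m).$$
*Then $\mathrm{FDP}\le\alpha W/A+o_P(1)$.*

The proof of Theorem 2(a) does not use Section A.2.

### A.1 Proof of Proposition 1

We use four routine properties of the kernel weights. For any $L\to\infty$ and $\eta\to0$, uniformly in the free indices:

- (K1) $v_{ij}\le C/n$.
- (K2) $\sum_{j:\|s_j-s_i\|>Lh}v_{ij}\to0$.
- (K3) $\sum_j|v_{ij}-v_{i'j}|\to0$ when $\|s_i-s_{i'}\|\le\eta h$.
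- (K4) $\sum_j|\sum_iv_{ij}-1|=o(m)$.

To check them, note that a ball of radius $x\le1$ about a site contains at least $cmx^d$ sites. So the denominator $M_i$ in (3.1) is at least $cn$, which gives (K1). The sums in (K2) and (K3) are bounded by constant multiples of upper Riemann sums, with mesh $O(n^{-1/d})$, of $K(u)I(\|u\|>L)$ and of $\sup_{\|a\|\le\eta}|K(u+a)-K(u)|$. These tend to zero by dominated convergence.

For (K4), let $M\ge M_i$ be the kernel sum over the whole infinite lattice. By symmetry, $\sum_iv_{ij}\ge M_j/M$. This tends to one uniformly outside the $o(m)$ sites within $h^{1/2}$ of the boundary. Since $\sum_j\sum_iv_{ij}=m$, (K4) follows.

*(a)* Put $Z_i=\sum_jv_{ij}(Y_j-EY_j)$. Truncation cannot increase the distance to $\pi_i$. Hence (A1) and (K2), with $L=h^{-1/2}$, give
$$|\hat\pi_i-\pi_i|\le|Z_i|+\sum_jv_{ij}|\pi_j-\pi_i|=|Z_i|+o(1)$$
uniformly in $i$. By (A2) and (K1), $EZ_i^2\le C/n$. Therefore
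$$E\,\#\{i:|Z_i|>\epsilon\}\le Cm/(n\epsilon^2)=o(m),\tag{A.1}$$
which proves (a).

*(b)* Here $n^2/m\to\infty$. Choose $\eta\to0$ with $\eta^dn^2/m\to\infty$. For large $m$, if one site has $|Z_i|>2\epsilon$, then by (K3) at least $c\eta^dn$ sites have $|Z_{i'}|>\epsilon$. By (A.1) and Markov's inequality, this has probability $O\{m/(\eta^dn^2)\}=o(1)$.

*(c)* Let $T=\sum_jw_j(Y_j-EY_j)=\sum_jw_jY_j-A$. By (A1), (A4a), (K2) and (K4),
$$\Big|T-\sum_iw_iZ_i\Big|\le C\sum_{i,j}v_{ij}|w_i-w_j|+C\sum_j\Big|\sum_iv_{ij}-1\Big|=o(m).$$
Thus $E|T|=o(m)$. Since $Y_j\ge0$, and $E_*Y_j=1$ at null sites,
$$W\le E_*\sum_jw_jY_j=A+E_*T=A+o_P(m).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

We verify (i) and (ii) of Lemma 1 with $k_m=b_m/2$. The verification applies to both rules.

*Condition (i).* By Chebyshev's inequality, $P_*\{|X_i|\le2(\log m)^{1/2}\}\to0$ uniformly over the sites in (A5). By Markov's inequality, with probability tending to one at least half of these sites have $p_i\le G\{2(\log m)^{1/2}\}\le m^{-2}$. Now apply (3.2).

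*Condition (ii).* For distinct null sites, with $\beta=|r_{ij}|$ and $u,u'\in(0,1]$, we claim that
$$P_*(p_i\le u,\ p_j\le u')\le\Big(\frac{1+\beta}{1-\beta}\Big)^{1/2}(uu')^{1/(1+\beta)}.\tag{A.2}$$
This is a weak form of the hypercontractive inequality of Nelson (1973), and it has a direct proof.

We have $x^2-2r_{ij}xy+y^2\ge(1-\beta)(x^2+y^2)$. So the density of $(X_i,X_j)$ is at most $\{(1+\beta)/(1-\beta)\}^{1/2}$ times that of two independent $N(0,1+\beta)$ variables. Polar coordinates give $G(x)=E\exp\{-x^2/(2\cos^2\Theta)\}$ for a uniform angle $\Theta$ (Craig, 1991). Jensen's inequality then gives $G(x/\sqrt{1+\beta})\le G(x)^{1/(1+\beta)}$, and (A.2) follows.

Let $1/m\le t\le1/\xi$ and $u_i=\min(w_it,1)$, so that $\xi/m\le u_i\le t/\xi$. Split $\mathrm{Var}_*V(t)$ into three parts.

- The diagonal terms total at most $Cmt$.
- A pair with $\beta<(\log m)^{-2-\gamma}$ has, by (A.2), covariance at most
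$$u_iu_j\Big\{\Big(\frac{1+\beta}{1-\beta}\Big)^{1/2}(m/\xi)^{2\beta}-1\Big\}\le Ct^2(\log m)^{-1-\gamma}.$$
- There are at most $m^{1+\kappa}$ other pairs. By (A.2), each has covariance at most $Ct^{2/(1+r)}\le Ct^2m^{2r/(1+r)}$.

Therefore
$$\frac{\mathrm{Var}_*V(t)}{(mt)^2}\le C\Big\{\frac1{mt}+(\log m)^{-1-\gamma}+m^{\kappa-(1-r)/(1+r)}\Big\}.$$
For large $m$, the sum in (ii) has $O(\log m)$ terms, all with $t_\ell\ge1/m$. The terms $1/(mt_\ell)$ form a geometric series. So the sum is $O\{k_m^{-1}+(\log m)^{-\gamma}\}=o(1)$.

*Conclusion.* For the oracle rule $B_\epsilon=0$, so Lemma 1 gives $(\mathrm{FDP}-\alpha W/A)_+\to0$ in probability. This variable is at most one, so it also tends to zero in mean. Since $P(\theta_i=0)\le EY_i=1-\pi_i$, we have $EW\le A$. Hence $\limsup\mathrm{FDR}\le\alpha$. Under (A4b), $W/A\le1+o_P(1)$, which gives (2.1). $\blacksquare$

### A.3 Proof of Theorem 2

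By Proposition 1(c), $W/A\le1+o_P(1)$. It therefore suffices to verify the conditions of Lemma 1.

*Case (a).* Let $\bar Y=m^{-1}\sum_iY_i$. By (A2), $\mathrm{Var}(\bar Y)\to0$. The next lemma, proved in Section A.5, transfers this concentration to other levels.

**Lemma 2.** *Assume (G) and $\mathrm{Var}(\bar Y)\to0$. Fix $u\in(0,1)$. For any nonrandom levels $u_i\ge u$, and any set $S$ of sites determined by $\theta$,*
$$E\,\mathrm{Var}_*\Big\{m^{-1}\sum_{i\in S}I(p_i\le u_i)\Big\}\to0.$$

For $u\in(0,1)$, let $\psi_u(a)$ be the probability that the $p$-value of an $N(a,1)$ statistic exceeds $u$. This function is positive, continuous, even and decreasing in $|a|$. It has $\psi_u(0)=1-u$ and $\psi_u(\pm\infty)=0$.

Choose $a>0$ with $\psi_\tau(a)=(1-\tau)(1-\xi/2)$, and let $f$ be the fraction of sites with $|\mu_i|>a$. Then
$$(1-f)(1-\xi/2)\le E_*\bar Y=E\bar Y+o_P(1)\le1-\xi+o_P(1).$$
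As $(1-\xi/2)^2>1-\xi$, we have $f\ge\xi/2$ with probability tending to one.

Writing $u=G(z)$ and letting $z\to\infty$,
$$\frac{1-\psi_u(a)}{u}\ge\frac{1-\Phi(z-a)}{2\{1-\Phi(z)\}}\to\infty.$$
So we can fix $u$ with $(\xi/2)\{1-\psi_u(a)\}\ge2u/(\alpha\nu)$. Put $k_m=mu/(\alpha\nu)$.

When $f\ge\xi/2$, the count $N=\#\{i:p_i\le u\}$ has $E_*N\ge2k_m$. Lemma 2 and Chebyshev's inequality give $P(N\ge k_m)\to1$. On this event $u\le\alpha\nu N/m$, so (3.2) gives (i).

The grid $t_\ell=(1+\epsilon)^\ell u/\nu$ does not depend on $m$, and $w_it_\ell\ge u$. Thus (ii) is a sum of a fixed number of terms, each $o_P(1)$ by Lemma 2. Since $k_m$ is proportional to $m$, (iii) is Proposition 1(a).

*Case (b).* Section A.2 gives (i) and (ii), and Proposition 1(b) gives (iii). $\blacksquare$

### A.4 Proof of Lemma 1

We have $E_*V(t)\le tW$ for all $t$. For $t>1/\xi$ we even have $V(t)\le tW$, because $w_it\ge1$. So (ii), Chebyshev's inequality and a union bound show that, with probability tending to one,
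$$V(t_\ell)\le t_\ell(W+\epsilon m)\quad\text{for all }\ell\ge0.\tag{A.3}$$
By (iii) and (A4a), the number $B$ of sites with $\hat w_i>(1+\epsilon)w_i$ is $o_P(k_m)$. Also $\hat A/A\to1$ in probability, since $A\ge\xi m$ and $|\hat A-A|\le\epsilon'm+B_{\epsilon'}$ for every $\epsilon'>0$.

Suppose that (A.3) holds and $k\ge k_m$. Then $\hat t\ge t_0$, so some $t_\ell$ lies between $(1+\epsilon)\hat t$ and $(1+\epsilon)^2\hat t$. Every false rejection is counted by $V(t_\ell)$ or by $B$. Dividing by $k=\hat A\hat t/\alpha$ gives
$$\mathrm{FDP}\le\alpha(1+\epsilon)^2\,\frac{W+\epsilon m}{\hat A}+\frac B{k_m}\le\frac{\alpha W}{A}+C\epsilon+o_P(1).$$
Here $C$ depends only on $\xi$, because $W\le m/\xi$ and $A\ge\xi m$. As $\epsilon$ is arbitrary, the lemma follows. $\blacksquare$

### A.5 Proof of Lemma 2

Fix $x\in\mathbb R$ and let $L_i=\exp\{x(X_i-\mu_i)-x^2/2\}$. Then $E_*L_i=1$ and $EL_i^2=e^{x^2}$. Given $\theta$, tilting by $L_i$ changes the law of $X_j$ to $N(\mu_j+xr_{ij},1)$. By the Cauchy–Schwarz inequality, uniformly in $i$,
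$$\Big|\frac1m\sum_jE\{\psi_\tau(\mu_j+xr_{ij})-\psi_\tau(\mu_j)\}\Big|=(1-\tau)|\mathrm{Cov}(\bar Y,L_i)|\le e^{x^2/2}\,\mathrm{Var}(\bar Y)^{1/2}\to0.\tag{A.4}$$

Let $\lambda_m$ be the law of $(r_{ij},\mu_j)$ when $i$ and $j$ are drawn uniformly, independently of each other and of $\theta$. These laws live on the compact space $[-1,1]\times[-\infty,\infty]$. Let $\lambda$ be any subsequential weak limit. Averaging (A.4) over $i$ gives
$$\int\psi_\tau(a+xy)\,d\lambda(y,a)=\int\psi_\tau(a)\,d\lambda(y,a)\quad\text{for every }x.$$
As $x\to\infty$, the left side tends to $\int_{\{y=0\}}\psi_\tau(a)\,d\lambda$ by dominated convergence. Since $\psi_\tau>0$ on $\mathbb R$, it follows that $y=0$ or $a=\pm\infty$, $\lambda$-almost everywhere. The continuous function $|y|\psi_u(a)^{1/2}$ therefore has integral zero under every such limit. Hence
$$\frac1{m^2}\sum_{i,j}E\{|r_{ij}|\,\psi_u(\mu_j)^{1/2}\}\to0.\tag{A.5}$$

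Gebelein's inequality states that if $(U,U')$ is bivariate normal with correlation $y$, then
$$|\mathrm{Cov}\{f(U),g(U')\}|\le|y|\,\{\mathrm{Var}f(U)\,\mathrm{Var}\,g(U')\}^{1/2}$$
for all square integrable $f(U)$ and $g(U')$. Since $\mathrm{Var}_*I(p_j\le u_j)\le P_*(p_j>u)=\psi_u(\mu_j)$, it gives
$$|\mathrm{Cov}_*\{I(p_i\le u_i),I(p_j\le u_j)\}|\le|r_{ij}|\,\psi_u(\mu_j)^{1/2}.$$
Sum over $i,j\in S$ and apply (A.5). $\blacksquare$

## B Explanation of the Added Conditions

Throughout this appendix, $D=(0,1)$, $s_i=(i-1/2)/m$, $\tau=1/2$, $\alpha=0.05$, $\nu\le1/4$ and $b=\lceil\log m\rceil$. The variables $U_i$ are independent uniforms, independent of $\theta$. Unless stated otherwise, a null site has $p_i=U_i$. A *strong* signal has $X_i=\log m+U_i$. All other statistics receive independent random signs, so $r_{ij}=0$ for $i\ne j$.

### B.1 Proof of Proposition 2

Put $u=3\alpha b/m$ and $H=\lfloor(m/\log m)^{1/2}\rfloor$. Let the $\theta_i$ be independent, with mean $1/4$ for $i\le4b$ and mean $1/2$ otherwise. Signals among the first $4b$ sites are strong, and we call the other signals *weak*. A weak signal has $p_i=3/4$ if both of the following hold, and $p_i=1/4$ otherwise:

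1. $U_i\le\frac14(1-u)^{-2H}$;
2. no index $j\ne i$ within cyclic distance $H$ of $i$ has $U_j\le u$.

*The conditions hold.* Every site has $P(p_i>1/2)=3/8$, so $\pi_i\equiv1/4$. Only (A2) is not immediate. Deleting requirement 2 makes the $Y_i$ independent, and changes each with probability at most $2Hu$. Hence $|\mathrm{Cov}(Y_i,Y_j)|\le CHu$ for $i\ne j$, and the covariance vanishes beyond cyclic distance $2H$. As $H^2u=O(1)$, the covariance matrix has bounded absolute row sums. So (A2) holds for all weight vectors. The same comparison shows that the $|X_i|$ have correlations $O\{(Hu)^{1/2}\}$, so (A3) holds for them as well.

*No weak signal is rejected.* By Proposition 1(a), $\hat t=\{4+o_P(1)\}\alpha k/m$, and all but $o_P(m)$ sites have $\hat w_i\hat t\le2\alpha k/m<1/4$. The Glivenko–Cantelli theorem for the $U_i$ gives $k\le2\alpha k+o_P(m)$, so $k=o_P(m)$. Thus $\max_i\hat w_i\hat t\le\hat t/\nu=o_P(1)$. With probability tending to one, no weak signal is rejected.

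*Too many nulls are rejected.* There are $\{1+o_P(1)\}b$ strong signals. By (3.2), $k$ is at least this number, so $0.9\,\hat t\ge u$ with probability tending to one.

Consider the null sites with $U_i\le u$ that lie at cyclic distance more than $H$ from the first $4b$ sites. Their number is binomial and equals $\{1.5\alpha+o_P(1)\}b$. Given that $i$ is such a site, requirement 2 fails throughout its window. The $Y_j$ with $0<|j-i|\le H$ are then independent with mean $1/2$.

Since $H/(mh)\to\infty$, (K1) and (K2) give $\hat w_i\to1$ in conditional probability, uniformly in $i$. By Markov's inequality, all but $o_P(b)$ of these sites have $\hat w_i\ge0.9$ and are rejected. Therefore
$$\mathrm{FDP}\ge\frac{1.5\alpha}{1+1.5\alpha}-o_P(1),$$
and the constant exceeds $0.069$. $\blacksquare$

### B.2 Normal margins and zero correlations do not suffice

Let the $\theta_i$ be independent with mean $1/2$. Signals among the first $2b$ sites are strong, and the others have $p_i=1/4$. Put $u=1.5\alpha b/m$ and toss one fair coin. On heads, subtract $u$ from every null $p$-value in $(u,2u]$. On tails, add $u$ to every null $p$-value in $[0,u]$.

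The null statistics remain standard normal and uncorrelated, and the $Y_i$ are independent. Thus (A1)–(A5) hold, with $\pi_i\equiv1/2$.

The oracle rule has $w_i=1$ and $\hat t=2\alpha k/m<1/4$, so it makes at most $\{1+o_P(1)\}b$ true rejections. By (3.2), $\hat t\ge u$ with probability tending to one. On heads, $\{1.5\alpha+o_P(1)\}b$ null $p$-values are at most $u$. Hence $\liminf P(\mathrm{FDP}\ge0.069)\ge1/2$.

The same holds for the data-driven rule when $h\to0$ and $mh^2\to\infty$, because the proof of Proposition 1(b) does not use normality.

### B.3 Unweighted variance conditions do not suffice

Let $\sigma$ be a fair random sign. Given $\sigma$, let the $\theta_i$ be independent with means $\pi_i+\sigma g_i$, where $\sum_ig_i=0$. Make all signals strong. Then $\sum_i\theta_i$ and $\sum_iY_i$ have variances $O(m)$, so the printed forms of (A2) and (A4) hold in the two examples below.

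Suppose that, given $\sigma$, we have $m^{-1}\sum_i|\hat\pi_i-\pi_i'|=o_P(1)$ for nonrandom $\pi_i'\in[1/3,2/3]$ with odds $w_i'$. Here $k$ is of order $m$, and $\max_iw_i'\hat t<1$ with probability tending to one. The Glivenko–Cantelli argument then gives
$$\mathrm{FDP}=\alpha\,\frac{\sum_iw_i'(1-\pi_i-\sigma g_i)}{\sum_i\pi_i'}+o_P(1).\tag{B.1}$$

*Oracle rule.* Take $\pi_i'=\pi_i=(1+s_i)/3$ and $g_i=(s_i-1/2)/2$. The weight is a fixed, strictly increasing function of $s_i$, so $\sum_iw_ig_i\ge cm$. When $\sigma=-1$, the leading term of (B.1) exceeds $\alpha$ by a constant. Thus the FDP assertion of Theorem 1 fails under the unweighted (A4).

*Data-driven rule.* Take $\pi_i=1/2$ and $g_i=\frac14\cos(\omega s_i)$, where the cosine completes $\lceil m^{1/5}\rceil$ periods on $D$. Let $K$ be uniform on $[-1,1]$, and let $h$ be three quarters of a period. Away from the boundary, smoothing multiplies the cosine by $\sin(\omega h)/(\omega h)=-c_0$, where $c_0\approx0.21$.

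With $x_i=-\sigma g_i$, we therefore have $\pi_i'=1/2+c_0x_i$, and $w_i'\ge1+4c_0x_i$ by convexity. Since $\sum_ix_i=0$ and $\sum_ix_i^2=m/32$, (B.1) gives
$$\mathrm{FDP}\ge\alpha(1+c_0/4)-o_P(1).$$
Here $mh^2\to\infty$, so Theorem 2(b) fails under the unweighted (A2).
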